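# Sharp Limits of Linearization Bounds for Interdependent Refrigeration Systems with Identical Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the linearization bounds of Yang, Burden, Rajagopal, Sastry and Tomlin can be improved in their application, the ON/OFF control of rooms that exchange heat. We assume identical units, symmetric heat exchange, a quadratic penalty, and constraints only on the number of ON units. Any two rooms are assumed to be linked by hops of effective thermal resistance at most $\varepsilon\le 1/4$; the network is otherwise arbitrary. Over networks with at least $1/\varepsilon$ rooms, the smallest loss per room that a linearization can certify is $\Theta(\varepsilon)$ in the worst case. If the optimal duty cycles lie in $[\eta,1-\eta]$ for a fixed $\eta\in(0,1/4]$, it is $\Theta(\varepsilon^2\log(1/\varepsilon))$. A hierarchical network forces the logarithm, and a determinant inequality for resistive networks yields a matching rounding algorithm. We also show that guaranteeing a loss of $c\varepsilon$ in the first case, or $c\varepsilon^2$ in the second, is NP-hard for an absolute constant $c>0$.

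## I. Introduction

Thermal loads in a direct load control program are often *interdependent*: an evaporator that cools one display case also cools its neighbors. This coupling has two opposite effects on decision-making. It prevents the ON/OFF decisions from being made one at a time, but it also lets one unit compensate for another. A performance guarantee for such systems should account for both effects.

Yang et al. [1] treat this problem as the optimization of a *combinatorial dynamical system*. They linearize the payoff at a binary point and solve the resulting 0–1 linear program. When the payoff is concave, the same linearization bounds the optimal value and so certifies the solution *a posteriori*. In their refrigeration experiments, the certified ratio is at least $0.64$, whereas the ratio observed on small instances is at least $0.9$. One could try to improve the method by using: $(i)$ a better binary linearization point; $(ii)$ a fractional linearization point, together with a better way of selecting the binary solution; or $(iii)$ a different efficient algorithm.

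This paper establishes limits on all three options. We consider the refrigeration model of [1] with identical units, symmetric heat exchange and an $l_0$-norm constraint. Our starting point is to measure interdependence by effective resistance. A system is *$\varepsilon$-coupled* if its rooms are connected by hops of effective resistance at most $\varepsilon\le1/4$. It has *margin* $\eta$ if the optimal duty cycles, i.e., the entries of the relaxed solution, lie in $[\eta,1-\eta]$. All losses are measured per room.

Our first contribution is a set of lower bounds for linearization. We construct $\varepsilon$-coupled systems with margin $1/4$ on which the 0–1 linear program loses an absolute constant at *every* binary linearization point. On these systems, no binary point certifies a loss below $\Omega(\varepsilon)$. When fractional points are allowed, the certified loss can still be forced to be $\Omega(\varepsilon)$ in general, and $\Omega(\varepsilon^2\log(1/\varepsilon))$ with margin $1/4$.

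The second contribution is to match the last two bounds up to constant factors. The upper bounds hold on every $\varepsilon$-coupled network with at least $1/\varepsilon$ rooms, and the second requires a fixed margin. They are *a priori* bounds and do not depend on the size, degrees or geometry of the network. The main tool is a bound on all minors of the matrix that maps heat transfers between rooms to temperatures.

The third contribution is a computational lower bound. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method improves the general rate by more than a constant factor, or the rate with a fixed margin $\eta\le1/4$ by more than a logarithmic factor.

In mixed-integer optimal control, relaxed controls are commonly rounded by sum-up rounding, whose error is linear in the time step [2]. Convergence rates are also available for controls distributed over a Euclidean domain [3]. In signal processing, one-bit sigma-delta modulation achieves arbitrary order on the line when the input stays away from saturation [4], which suggests the role of the margin. These results rely on the geometry of the line or of a mesh. Work on general graphs addresses other criteria, such as the quantization of bandlimited data [5] and quadrature [6]. To our knowledge, neither a second-order bound for arbitrary resistive networks nor its sharp logarithmic correction was previously known.

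Several of our tools come from discrepancy theory. The connection between minors and rounding errors originates in [7]. Larsen [8] rounds along directions with small eigenvalues and relates these eigenvalues to minors; see also [9]. Our Lemma 3 combines this idea with pipage rounding [10], and our first-order algorithm is a deterministic form of pivotal sampling [11]. The Haar matrix was used for discrepancy lower bounds in [12], [13]. Our hierarchical example produces a similar accumulation over scales in a thermal network. Finally, the proof of our inequality for minors uses the expansion that underlies the all-minors matrix tree theorem [14].

Section II specifies the model and the quantity to be bounded. The lower bounds are presented in Section III and the matching algorithms in Section IV. Section V derives an *a priori* ratio and extends the rounding bounds to a class of nonlinear systems.

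## II. Problem Setting

Consider $m\ge2$ rooms, each with one evaporator unit, over a single control interval. We use the model in Section VI of [1] under the following standing assumption.

**Assumption 1.** All units have the same cooling rate, all rooms have the same desired temperature range and penalty weight, and the heat transfer coefficients satisfy $a_{ij}=a_{ji}\ge0$ for all $i,j$.

We scale time and temperature so that the interval is $[0,1]$ and the cooling rate is one. Temperatures are measured from the middle of the desired range. The dynamics are then
$$
\dot x_i=-a_{ii}(x_i-\theta_i)-\sum_{j\ne i}a_{ij}(x_i-x_j)-\alpha_i,\qquad x(0)=\mathbf x, \tag{1}
$$
where $\theta_i$ is the ambient temperature and $\alpha_i$ is the ON/OFF decision. Up to an increasing affine transformation, the payoff of [1] is
$$
J(\alpha):=-\frac1m\int_0^1\|x^\alpha(t)\|^2dt .
$$
It is maximized over $\mathcal A:=\{\alpha\in\{0,1\}^m : \underline K\le\|\alpha\|_0\le\overline K\}$, where $0\le\underline K\le\overline K\le m$ are integers. Let $\alpha^{\rm OPT}$ be a maximizer. We write $\mathbf 1_i$ for the $i$th unit vector, $\mathbf 1_F$ for the indicator of a set $F$, and $\mathbf 1$ for the all-ones vector.

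### A. Suboptimality Bounds from Linearization

The payoff is concave, and the standard and nonstandard derivatives of [1] both equal its gradient $DJ$. Given a linearization point $\bar\alpha\in[0,1]^m$, let
$$
\alpha^*\in\arg\max_{\alpha\in\mathcal A}DJ(\bar\alpha)^\top\alpha,\qquad
U(\bar\alpha):=J(\bar\alpha)+DJ(\bar\alpha)^\top(\alpha^*-\bar\alpha). \tag{2}
$$
The performance guarantee in [1, Theorem 2] is the inequality $J(\alpha^{\rm OPT})\le U(\bar\alpha)$ for binary $\bar\alpha$, written as a ratio. It certifies that a feasible $\alpha$ loses at most $U(\bar\alpha)-J(\alpha)$.

Let $p$ maximize $J$ over $\operatorname{conv}\mathcal A$. It is unique by (4) below, and we call its entries the *optimal duty cycles*. Concavity and the optimality of $p$ give
$$
U(\bar\alpha)\ge J(\bar\alpha)+DJ(\bar\alpha)^\top(p-\bar\alpha)\ge J(p)=U(p).
$$
Therefore, the smallest loss that any linearization point certifies for any feasible solution is
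$$
\Gamma:=J(p)-J(\alpha^{\rm OPT}).
$$

### B. Strength of Interdependence

Let $L$ be the Laplacian with conductances $a_{ij}$, $i\neq j$. The effective resistance between two rooms is
$$
R(i,j):=\sup_{u\in\mathbb R^m}\{2(u_i-u_j)-u^\top Lu\}.
$$
It satisfies the triangle inequality [15]. By Thomson's principle, it equals the least energy of a unit flow from $i$ to $j$. In particular, $R(i,j)\le1/a_{ij}$. Throughout the paper, $\varepsilon,\eta\in(0,1/4]$.

**Definition 1.** The system is *$\varepsilon$-coupled* if the pairs with $R(i,j)\le\varepsilon$ form a connected graph on all the rooms. It has *margin $\eta$* if $p\in[\eta,1-\eta]^m$.

For example, a system is $\varepsilon$-coupled if it has a spanning tree of conductances at least $1/\varepsilon$.

Set $A:=-L-\operatorname{diag}(a_{ii})$ and $M:=I-A$. Solving (1) shows that $\nabla^2J=-\frac2mQ$, where
$$
Q:=g(-A),\qquad g(\lambda):=\int_0^1\Big(\int_0^te^{-\lambda\tau}d\tau\Big)^2dt .
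$$
For $\lambda\ge0$, the inner integral lies between $t/(1+\lambda)$ and $\min\{t,1/\lambda\}$. Hence,
$$
\frac1{3(1+\lambda)^2}\le g(\lambda)\le\min\Big\{\frac13,\frac1{\lambda^2}\Big\}\le\frac3{(1+\lambda)^2}, \tag{3}
$$
$$
\tfrac13M^{-2}\preceq Q\preceq3M^{-2}. \tag{4}
$$
We call $d=\mathbf 1_i-\mathbf 1_j$ a *dipole of resistance $R(i,j)$*. Because $M\succeq I$ and $M\succeq L$,
$$
\|M^{-1}d\|^2\le d^\top M^{-1}d=\max_u\{2d^\top u-u^\top Mu\}\le R(i,j). \tag{5}
$$

## III. Lower Bounds for Optimization of Interdependent Refrigeration Systems

In every example, we set $a_{ii}=1$, $\mathbf x=0$ and $\mathcal A=\{0,1\}^m$. Then,
$$
J(\alpha)=-\frac1m(\alpha-\theta)^\top Q(\alpha-\theta),\qquad Q=g(I+L),\qquad M=2I+L. \tag{6}
$$
If $\theta\in[0,1]^m$, then $p=\theta$ and $J(p)=0$.

### A. Binary Linearization Points

We first show that trying all $2^m$ binary linearization points does not make the solution of (2) benefit from strong coupling.

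**Proposition 1.** *For every $\varepsilon$, there are arbitrarily large $\varepsilon$-coupled systems with margin $1/4$ such that, for every $\bar\alpha\in\{0,1\}^m$ and every $\alpha^*$ in (2),*
$$
J(\alpha^{\rm OPT})-J(\alpha^*)\ge\frac1{2000},\qquad U(\bar\alpha)-J(\alpha^{\rm OPT})\ge\frac{\varepsilon}{4320}.
$$

*Proof:* Take an even number of clusters, each with $n:=\lceil4/\varepsilon\rceil\ge16$ rooms. Join all pairs of rooms by conductance $1/m$, and add $4$ to the conductance of each pair within a cluster. Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto the clusterwise constant vectors and the constant vectors, respectively. Then $L=(I-\Pi_0)+4n(I-\Pi)$, so $R(i,j)\le 2/n+2/(4n)\le\varepsilon$ for all $i,j$. Furthermore,
$$
Q=g(1)\Pi_0+g(2)(\Pi-\Pi_0)+g(2+4n)(I-\Pi).
$$
By (3), $1/27\le g(2)\le g(1)\le1/3$ and $g(2+4n)\le1/(16n^2)$.

Pair the clusters. In each pair, set $\theta_i=1/2$ on one cluster and $\theta_i=1/2+1/(2n)$ on the other. Rounding the total duty of each cluster to a nearest integer shows that
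$$
-J(\alpha^{\rm OPT})\le\frac1{12n^2}+\frac1{16n^2}\le\frac1{1750}.
$$

Fix a binary $\bar\alpha$, and let $y:=\bar\alpha-p$. The means of $y$ on two paired clusters differ by at least $1/(2n)$. On one of them, the mean of $Qy$ therefore has magnitude at least $1/(108n)$. Each entry of $Qy$ differs from its cluster mean by at most $1/(16n^2)\le1/(256n)$. Thus, on at least half of the clusters, the entries of $Qy$ have a common sign and magnitude at least $1/(216n)$.

Since $DJ(\bar\alpha)=-\frac2mQy$, the solution $\alpha^*$ turns each of these clusters entirely ON or entirely OFF. Consequently,
$$
-J(\alpha^*)\ge\frac{\|\Pi(\alpha^*-p)\|^2}{27m}\ge\frac1{27}\cdot\frac12\cdot\frac1{16}=\frac1{864},
$$
which proves the first inequality. For the second, concavity and the margin give
$$
U(\bar\alpha)-J(p)\ge DJ(\bar\alpha)^\top(\alpha^*-p)\ge\tfrac14\|DJ(\bar\alpha)\|_1\ge\frac1{864n},
$$
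and $n\le5/\varepsilon$. ∎

The post-processing in [1, Corollary 1] returns $\alpha^*$ or $\bar\alpha$. On these systems, it gives a good solution only if $\bar\alpha$ was already one.

### B. Arbitrary Linearization Points

The next theorem applies to every linearization point and every method of choosing the binary solution.

**Theorem 1 (Limits of Linearization).** *For every $\varepsilon$, there are*

1. *arbitrarily large $\varepsilon$-coupled systems with $\Gamma\ge\varepsilon/1350$; and*
2. *arbitrarily large $\varepsilon$-coupled systems with margin $1/4$ and $\Gamma\ge\varepsilon^2\ln(1/\varepsilon)/5000$.*

We begin with the second statement. In the following network, each of about $\log_2(1/\varepsilon)$ spatial scales forces a loss of order $\varepsilon^2$, and these losses add up.

**Example 1 (Hierarchical network).** Let $c:=3/\varepsilon$. The rooms are the $m=2^{q+1}-1$ nodes of a complete binary tree of height $q\ge\log_2c$, where leaves have height zero. Join each node of height $j\ge1$ to each of the $2^j$ leaves below it by conductance $2^{-j}c$. There are no other links. Set $\theta_i=3/4$ at left children, $\theta_i=1/4$ at right children, and $\theta_i=1/2$ at the root.

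*Proof of Theorem 1, part 2:* Let $v'$ be a child of $v$. Send a unit flow from $v$ uniformly to the leaves below $v'$ and, if $v'$ is not a leaf, from those leaves to $v'$. Its energy is at most $2/c+1/c=\varepsilon$. The system is therefore $\varepsilon$-coupled, and it has margin $1/4$ because $p=\theta$.

For a node $v$ of height $j\ge1$, let $\phi_v$ equal $1$ on the subtree of its left child, $-1$ on the subtree of its right child, and $0$ elsewhere. The values of $p$ on these subtrees agree except at their roots, so $\phi_v^\top p=1/2$. Since $\phi_v$ is an integer vector,
$$
|\phi_v^\top(\alpha-p)|\ge\tfrac12\qquad\forall\alpha\in\{0,1\}^m. \tag{7}
$$

At every non-leaf node, $\phi_v$ equals its average over the leaves below that node. Hence, $L\phi_v$ vanishes there. It also vanishes at leaves that are not below $v$. At a leaf below $v$, only the links to ancestors of height at least $j$ contribute. Letting $\chi_v$ be the restriction of $\phi_v$ to the leaves, we obtain
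$$
M\phi_v=2\phi_v+\Big(c\sum_{l=j}^q2^{-l}\Big)\chi_v .
$$

These vectors are pairwise orthogonal. Indeed, if neither of $v,v'$ is an ancestor of the other, their supports are disjoint. If $v'$ is a proper ancestor of $v$, then within the support of $\phi_v$ the vector $M\phi_{v'}$ is constant on the leaves and constant on the non-leaves. The vector $M\phi_v$ sums to zero on each of these sets.

When $2^j\le c$, the vector $M\phi_v$ has fewer than $2^{j+1}$ nonzero entries, each of magnitude at most $2+2^{1-j}c\le2^{2-j}c$. Thus, $\|M\phi_v\|^2\le2^{5-j}c^2$. There are $2^{q-j}$ nodes of height $j$, so Bessel's inequality and (7) yield
$$
\|M^{-1}(\alpha-p)\|^2\ge\sum_v\frac{(\phi_v^\top(\alpha-p))^2}{\|M\phi_v\|^2}
\ge\sum_{j=1}^{\lfloor\log_2c\rfloor}\frac{2^{q-j}}{2^{7-j}c^2}\ge\frac{m\lfloor\log_2c\rfloor}{256c^2}.
$$
By (4) and (6), $\Gamma\ge\varepsilon^2\log_2(1/\varepsilon)/6912\ge\varepsilon^2\ln(1/\varepsilon)/5000$. ∎

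Without a margin, the units with fractional duty cycles can be separated by long chains of units that should remain OFF. We include cross-links in the next example for use in Section III-C.

**Example 2 (Star of chains).** Let $H$ be a graph with $N$ vertices and Laplacian $L_H$, let $\ell\ge1$ be an integer, and let $w\ge0$. The rooms are a hub and the pairs $(v,l)$, where $v$ is a vertex of $H$ and $1\le l\le\ell$. Thus, $m\le2\ell N$. For each $v$, join the hub, $(v,1),\dots,(v,\ell)$ in a chain with conductances $1/\varepsilon$. For each edge $vv'$ of $H$ and each $l$, join $(v,l)$ and $(v',l)$ by conductance $w$.

Call the rooms $(v,\ell)$ *tips*, and let $F$ be the set of all other rooms. Set $\theta:=\frac12(\mathbf 1-\mathbf 1_F)-Q^{-1}\mathbf 1_F$.

This system is $\varepsilon$-coupled. Define the symmetric $\ell\times\ell$ matrix $P$ by $u^\top Pu=u_1^2+\sum_{l<\ell}(u_{l+1}-u_l)^2$, and set
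$$
\Psi(\tau):=\big[g\big((1+\tau)I+P/\varepsilon\big)\big]_{\ell\ell}=\sum_{k=1}^\ell\nu_k\,g(\lambda_k+\tau).
$$
Here, $\lambda_1\le\dots\le\lambda_\ell$ are the eigenvalues of $I+P/\varepsilon$, and $\nu_k$ is the squared last entry of the $k$th unit eigenvector. The smallest eigenvalue of $P$ is $2-2\cos\frac\pi{2\ell+1}$. Its eigenvector has the positive, increasing entries $\sin\frac{l\pi}{2\ell+1}$. Therefore,
$$
1\le\lambda_1\le1+\frac3{\varepsilon\ell^2},\qquad\nu_1\ge\frac1\ell. \tag{8}
$$

**Lemma 1.** *In Example 2, the following statements hold.*

1. *We have $p=\frac12(\mathbf 1-\mathbf 1_F)$, and switching OFF a unit in $F$ never decreases $J$. If $\alpha$ vanishes on $F$, then $m(J(p)-J(\alpha))=(\alpha-p)^\top Q(\alpha-p)$.*
2. *Given $\sigma\in\{-1,1\}^N$, let $y$ equal $\sigma/2$ on the tips and zero elsewhere. Then $y^\top Qy\ge\frac14\sigma^\top\Psi(wL_H)\sigma$, with equality if $\mathbf 1^\top\sigma=0$.*

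*Proof:* Let $p':=\frac12(\mathbf 1-\mathbf 1_F)$. Expanding (6) gives
$$
m(J(p')-J(z))=(z-p')^\top Q(z-p')+2\,\mathbf 1_F^\top z .
$$
The right-hand side is nonnegative on $[0,1]^m$, so $p=p'$. The matrix $Q$ is a nonnegative mixture of the matrices $e^{-tL}$. Its entries are therefore nonnegative, and its row sums equal $g(1)\le1/3$. It follows that the right-hand side is increasing in $z_i$ on $[0,1]^m$ for each $i\in F$.

For the second statement, let $L':=I\otimes P/\varepsilon+wL_H\otimes I$. This is $L$ with the row and column of the hub removed, and $y^\top g(I+L')y=\frac14\sigma^\top\Psi(wL_H)\sigma$. Let $\mathcal V$ be the space of vectors that vanish at the hub and sum to zero on each layer $\{(v,l)\}_v$. It is invariant under both $L$ and $L'$, which agree on it.

Write $y=y'+y''$, where $y'\in\mathcal V$ and $y''\perp\mathcal V$ is a multiple of the indicator of the tips. The quadratic forms of $Q$ and $g(I+L')$ agree on $y'$, and neither has a cross term. For large $\kappa$, the matrix $\kappa I-L$ is entrywise nonnegative and has $\kappa I-L'$ as a principal submatrix. Hence, $e^{-tL}\ge e^{-tL'}$ entrywise away from the hub, so the form of $Q$ is at least that of $g(I+L')$ on $y''$. If $\mathbf 1^\top\sigma=0$, then $y''=0$. ∎

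*Proof of Theorem 1, part 1:* Take $w=0$ and $\ell=\lceil\varepsilon^{-1/2}\rceil\le\frac32\varepsilon^{-1/2}$. By (3) and (8), $\Psi(0)\ge g(4)/\ell\ge1/(75\ell)$. Lemma 1 gives
$$
\Gamma\ge\frac{N\Psi(0)}{4m}\ge\frac1{600\ell^2}\ge\frac\varepsilon{1350}. \qquad ∎
$$

### C. Computational Complexity

Theorem 1 limits what a linearization can certify. The following theorem limits what an efficient algorithm can find, with or without a certificate.

**Theorem 2 (Hardness).** *There is an absolute constant $c_0>0$ such that the following holds for every fixed rational $\varepsilon\in(0,1/4]$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm, given a system with rational data, returns $\alpha\in\mathcal A$ with*

1. *$J(\alpha^{\rm OPT})-J(\alpha)\le c_0\varepsilon$ on all $\varepsilon$-coupled systems; or*
2. *$J(\alpha^{\rm OPT})-J(\alpha)\le c_0\varepsilon^2$ on all $\varepsilon$-coupled systems with margin $1/4$.*

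Appendix A proves the theorem by encoding a maximum cut problem in the cross-links of Example 2.

## IV. Algorithms

We now show that both rates in Theorem 1 are attained. The algorithms start from $p$, which is the solution of a concave quadratic program, and use $U(p)=J(p)$ as the certificate.

**Theorem 3 (Matching Guarantees).** *Suppose that Assumption 1 holds and that the system is $\varepsilon$-coupled. Given $p$, one can deterministically find $\alpha\in\mathcal A$ such that*
$$
U(p)-J(\alpha)\le7\varepsilon+\frac2{m^2}. \tag{9}
$$
*If the system has margin $\eta$, one can find $\alpha\in\mathcal A$ such that*
$$
U(p)-J(\alpha)\le\frac{4400}{\eta^2}\,\varepsilon^2\ln\frac1\varepsilon+\frac3{m^2}. \tag{10}
$$
*Each algorithm uses $O(m)$ evaluations of $J$, $O(m)$ symmetric eigenvector computations, and polynomially many other arithmetic operations.*

**Corollary 1 (Sharp Rates).** *Under Assumption 1, the supremum of $\Gamma$ over $\varepsilon$-coupled systems with $m\ge1/\varepsilon$ is $\Theta(\varepsilon)$. Over those with a fixed margin $\eta\le1/4$, it is $\Theta(\varepsilon^2\log(1/\varepsilon))$.*

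The vertices of a connected graph can be ordered so that consecutive vertices are at distance at most three [16], and a traversal of a spanning tree finds such an order. Applying this to the graph in Definition 1, we number the rooms so that
$$
R(i,j)\le3\varepsilon|i-j|. \tag{11}
$$
Define the norm $\|d\|_*$ by $\|d\|_*^2:=\frac3m\|M^{-1}d\|^2$. The only property of the payoff used below is the following consequence of (4):
$$
t\mapsto J(z+td)+t^2\|d\|_*^2\quad\text{is convex for all }z,d. \tag{12}
$$
In particular, moving from any point of a segment $[z,z+d]$ to its better endpoint decreases $J$ by at most $\|d\|_*^2/4$. For $\mu:=\mathbf 1/m$, we have $\|\mu\|_*^2\le3/m^2$.

### A. Arbitrary Duty Cycles

*Proof of (9):* Let $\psi$ be the 1-periodic function equal to $t(1-t)$ on $[0,1]$, and set
$$
G(z):=J(z)-\frac{9\varepsilon}m\sum_{l=1}^{m-1}\psi(z_1+\dots+z_l).
$$
Start from $z=p$. While $z$ has at least two fractional entries, let $i<j$ be the first two. Consider the maximal segment in $[0,1]^m$ through $z$ in the direction $d=\mathbf 1_i-\mathbf 1_j$. Along it, each term with $i\le l<j$ equals $z_i(1-z_i)$, and the other terms are constant. By (5) and (11), $\|d\|_*^2\le9\varepsilon(j-i)/m$, so $G$ is convex on the segment. Move to the endpoint with the larger value of $G$.

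Each move preserves $\mathbf 1^\top z$, does not decrease $G$, and makes another entry binary. Since $0\le J-G\le9\varepsilon/4$, these moves decrease $J$ by at most $9\varepsilon/4$ in total.

If a fractional entry $z_i$ remains, round it in the better direction. The vector $\mathbf 1_i-\mu$ is the average of $\mathbf 1_i-\mathbf 1_j$ over $j$, so
$$
\|\mathbf 1_i\|_*^2\le2\|\mu\|_*^2+2\|\mathbf 1_i-\mu\|_*^2\le\frac6{m^2}+18\varepsilon .
$$
The last step loses at most a quarter of this amount, which proves (9). The number of ON units is $\lfloor\mathbf 1^\top p\rfloor$ or $\lceil\mathbf 1^\top p\rceil$, so the solution is feasible. ∎

### B. Duty Cycles with a Margin

To obtain the second-order rate, we move along many dipoles at once so that their effects on the temperatures nearly cancel. The following lemma shows that this is possible in every network.

**Lemma 2.** *Let $W$ be an $m\times k$ matrix, $1\le k\le m$, each of whose columns is a convex combination of dipoles of resistance at most $\bar R$. Then every $k\times k$ minor of $M^{-1}W$ has magnitude at most $\bar R^k$, and*
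$$
\lambda_{\min}(W^\top M^{-2}W)\le\min\Big\{\bar R,\ \frac{e\,m\bar R^2}k\Big\}. \tag{13}
$$

*Proof:* Minors are multilinear in the columns. For the first statement, we may therefore assume that each column of $W$ is a dipole.

Write $M=ZCZ^\top$, where the columns of $Z$ are the vectors $\mathbf 1_i-\mathbf 1_j$, $i<j$, and the vectors $\mathbf 1_i$. The matrix $C$ is diagonal, with corresponding entries $a_{ij}$ and $1+a_{ii}$. For any $m\times k$ matrix $Y$,
$$
\det M\,\det(I+tY^\top M^{-1}W)=\det(M+tWY^\top)=\det\Big([Z\ \ W]\begin{bmatrix}C&0\\0&tI\end{bmatrix}[Z\ \ Y]^\top\Big).
$$
Applying the Cauchy–Binet formula and comparing the coefficients of $t^k$, we obtain
$$
\det M\,\det(Y^\top M^{-1}W)=\sum_{|S|=m-k}\Big(\prod_{l\in S}C_{ll}\Big)\det[Z_S\ \ W]\,\det[Z_S\ \ Y], \tag{14}
$$
where $Z_S$ consists of the columns of $Z$ indexed by $S$.

Let the columns of $Y$ be the unit vectors that select the rows of the minor. Every column of $[Z\ \ W\ \ Y]$ has at most one entry $1$, at most one entry $-1$, and no other nonzero entries. This matrix is therefore totally unimodular, and
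$$
\big|\det[Z_S\ \ W]\,\det[Z_S\ \ Y]\big|\le\big(\det[Z_S\ \ W]\big)^2 .
$$
Comparing (14) with the same identity for $Y=W$ gives
$$
|\det(Y^\top M^{-1}W)|\le\det(W^\top M^{-1}W)\le\bar R^k,
$$
where the last step uses Hadamard's inequality and (5).

Now let $W$ be as in the statement. Another application of the Cauchy–Binet formula gives
$$
\det(W^\top M^{-2}W)\le\binom mk\bar R^{2k}\le\Big(\frac{e\,m\bar R^2}k\Big)^k,
$$
which proves the second bound in (13). The first holds because every diagonal entry of $W^\top M^{-2}W$ is at most $\bar R$, by (5) and convexity. ∎

The next lemma converts directions of small curvature into a rounding procedure.

**Lemma 3.** *Let $z^0\in[0,1]^n$, let $\mathcal V\subseteq\mathbb R^n$ be a subspace, let $\Phi:[0,1]^n\to\mathbb R$, and let $\beta_1\ge\dots\ge\beta_n\ge0$. Suppose that for every $z\in(z^0+\mathcal V)\cap[0,1]^n$ with $k\ge1$ fractional entries, there is a nonzero $d\in\mathcal V$, supported on those entries, for which $\Phi(z+td)+\beta_kt^2\|d\|^2$ is convex in $t$. Then at most $n$ moves along such directions lead to a binary $\hat z\in z^0+\mathcal V$ with*
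$$
\Phi(\hat z)\ge\Phi(z^0)-\frac14\sum_{k=1}^n\beta_k .
$$

*Proof:* Let $v(z):=\sum_iz_i(1-z_i)$ and $\beta_0:=\beta_1$. Define
$$
G_k(z):=\Phi(z)-\beta_kv(z)-\frac14\sum_{l=1}^k(\beta_l-\beta_k).
$$
At a point with $k$ fractional entries, $G_k$ is convex along $d$. Move to the endpoint of the maximal segment in $[0,1]^n$ at which $G_k$ is larger. This does not decrease $G_k$, and the new point $z$ has $k'<k$ fractional entries. Since $v(z)\le k'/4$,
$$
G_{l-1}(z)-G_l(z)=(\beta_{l-1}-\beta_l)\Big(\frac{l-1}4-v(z)\Big)\ge0\qquad\text{for }k'<l\le k .
$$
Hence, $G_k(z)$ never decreases when $k$ is the current number of fractional entries. Its initial value is at least $\Phi(z^0)-\frac14\sum_l\beta_l$, and its final value is $\Phi(\hat z)$. ∎

The two lemmas cannot be applied directly to $p$, because the last fractional units may be far apart. We use the margin to make the total duty of each short block of rooms an integer first. After that, every fractional unit has a fractional partner nearby.

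Let $s:=\lceil3/\eta\rceil\le3.25/\eta$, and suppose that $m\ge s$. Split the ordered rooms into $n=\lfloor m/s\rfloor$ consecutive blocks of size $s$, adding the remainder to the last block. Let $\mu_b$ be the uniform probability vector on block $b$, and let $W$ have the columns $\mu_b-\mu_{b+1}$, $1\le b<n$.

> **Algorithm 1:** Rounding for systems with a margin
>
> **1. Rounding of the total duty.** If $\mathbf 1^\top p$ is an integer, set $z^0\leftarrow p$. Otherwise, let $z^0$ be the better of the two points $p+t\mu$ whose sums are $\lfloor\mathbf 1^\top p\rfloor$ and $\lceil\mathbf 1^\top p\rceil$.
>
> **2. Rounding of the block totals.** Let $\xi^0_b$ be the fractional part of the sum of $z^0$ over the first $b$ blocks, $1\le b<n$. Apply Lemma 3 to $\Phi(\xi)=J(z^0+W(\xi-\xi^0))$, starting from $\xi^0$ with $\mathcal V=\mathbb R^{n-1}$, to obtain $\hat\xi$. Set $z^1\leftarrow z^0+W(\hat\xi-\xi^0)$.
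>
> **3. Rounding within the blocks.** Apply Lemma 3 to $J$, starting from $z^1$, where $\mathcal V$ is the space of vectors with zero sum on every block. Return the result $\alpha$.

*Proof of (10):* If $m<s$, then $7\varepsilon\le\frac{49}4s^2\varepsilon^2+m^{-2}$, and (10) follows from (9). Suppose that $m\ge s$.

Step 1 changes each entry by at most $1/s$. For any $\xi\in[0,1]^{n-1}$, the term $W(\xi-\xi^0)$ changes each entry by at most $2/s$. Since $3/s\le\eta$, all the points considered lie in $[0,1]^m$. Step 2 changes the sum over the first $b$ blocks by $\hat\xi_b-\xi_b^0$, so every block total of $z^1$ is an integer. Steps 2 and 3 preserve the total duty, and hence $\alpha\in\mathcal A$.

By (11), two rooms in the same block or in adjacent blocks have resistance at most $\bar R:=9s\varepsilon$. Set
$$
\beta_k:=3\min\Big\{\frac{\bar R}m,\ \frac{e\bar R^2}k\Big\}.
$$
Bounding the sum by the integral over $k\in[0,m]$ gives
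$$
\sum_{k=1}^m\beta_k\le3e\bar R^2\max\Big\{1,\ln\frac1{\bar R}\Big\}\le3e\bar R^2\ln\frac1\varepsilon. \tag{15}
$$

In Step 2, suppose that $k$ entries of $\xi$ are fractional. Apply Lemma 2 to the corresponding columns of $W$. An eigenvector $d$ for the smallest eigenvalue, extended by zeros, satisfies $\|Wd\|_*^2\le\beta_k\|d\|^2$. By (12), the hypothesis of Lemma 3 holds.

In Step 3, suppose that $k$ entries of $z$ are fractional. No block has exactly one of them, because the block totals are integers. We can therefore form $k'\ge k/3$ disjoint pairs of fractional entries, each within a block. Let $W'$ be the matrix of the corresponding dipoles. Lemma 2 gives $u\ne0$ with $\|W'u\|_*^2\le\beta_{k'}\|u\|^2$. The direction $d:=W'u$ lies in $\mathcal V$, and $\|d\|^2=2\|u\|^2$. Since $\beta_{k'}\le3\beta_k$, Lemma 3 applies with the sequence $\frac32\beta_k$.

By (15), the total loss in the three steps is at most
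$$
\frac3{4m^2}+\frac14\Big(1+\frac32\Big)\,3e\bar R^2\ln\frac1\varepsilon .
$$
Substituting $\bar R\le29.25\,\varepsilon/\eta$ proves (10). ∎

## V. Application to Direct Load Control: A Priori Guarantees

### A. Certified Ratio

The guarantees in [1] are reported as ratios of gains over a baseline. With the all-OFF baseline, Theorem 3 takes the following form.

**Corollary 2.** *Suppose that Assumption 1 holds, the system is $\varepsilon$-coupled with margin $\eta$, $m\ge1/\varepsilon$, $\underline K=0$, and $a_{ii}\le1$ for all $i$. Then the solution in (10) satisfies*
$$
\frac{J(\alpha)-J(0)}{U(p)-J(0)}\ge1-O\Big(\frac{\varepsilon^2}{\eta^4}\log\frac1\varepsilon\Big).
$$

*Proof:* Since $0\in\mathcal A$, the optimality of $p$ gives $J(p)-J(0)\ge p^\top Qp/m$. The matrix $M^{-1}$ is entrywise nonnegative and $M\mathbf 1\le2\cdot\mathbf 1$, so $M^{-1}p\ge\frac\eta2\mathbf 1$. By (4), $U(p)-J(0)\ge\eta^2/12$. Dividing (10) by this quantity proves the claim. ∎

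### B. Nonlinear Systems

The rounding bounds also hold for nonlinear heat exchange with the surroundings and for non-quadratic payoffs.

**Proposition 2.** *Consider*
$$
\dot x_i=h_i(x_i)-[Lx]_i-\alpha_i,\qquad J(\alpha)=\frac1m\int_0^1\sum_{i=1}^mr_i(x_i^\alpha(t))\,dt,
$$
*where $L$ is the Laplacian of an $\varepsilon$-coupled network. Suppose that $h_i,r_i:\mathbb R\to\mathbb R$ are twice continuously differentiable, with first and second derivatives bounded in magnitude by $\kappa>0$. Then any $p\in\operatorname{conv}\mathcal A$ can be rounded to $\alpha\in\mathcal A$ so that $J(p)-J(\alpha)$ is at most $\frac43\kappa e^{3\kappa}$ times the right-hand side of (9). If $p\in[\eta,1-\eta]^m$, the same holds with (10).*

Appendix B gives the proof. If $J$ is also concave and $p$ is a relaxed maximizer, then $U(p)=J(p)$, and these are again certified suboptimality bounds.

## VI. Conclusion

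We have determined, up to constant factors, the best worst-case guarantee that linearization can give for the refrigeration model of [1] with identical units, symmetric heat exchange and an $l_0$-norm constraint. On $\varepsilon$-coupled networks with at least $1/\varepsilon$ rooms, it is of order $\varepsilon$ in general and of order $\varepsilon^2\log(1/\varepsilon)$ with a fixed margin $\eta\le1/4$. The second rate cannot be certified at binary linearization points. We have not optimized the constants, and our algorithms require more computation than the one-shot method of [1].

Three questions are not settled here: $(i)$ whether an efficient algorithm can remove the logarithmic factor between (10) and part 2 of Theorem 2; $(ii)$ whether the logarithm is necessary under the stronger assumption of a spanning tree with conductances at least $1/\varepsilon$; and $(iii)$ whether (10) extends to unequal cooling rates.

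## References

[1] I. Yang, S. A. Burden, R. Rajagopal, S. S. Sastry, and C. J. Tomlin, "Approximation algorithms for optimization of combinatorial dynamical systems," arXiv:1409.7861, 2014.

[2] S. Sager, H. G. Bock, and M. Diehl, "The integer approximation error in mixed-integer optimal control," *Math. Program.*, vol. 133, 2012.

[3] C. Kirches, P. Manns, and S. Ulbrich, "Compactness and convergence rates in the combinatorial integral approximation decomposition," *Math. Program.*, vol. 188, 2021.

[4] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order," *Ann. of Math.*, vol. 158, 2003.

[5] J. Maly and A. Veselovska, "Reliable one-bit quantization of bandlimited graph data via single-shot noise shaping," arXiv:2602.08669, 2026.

[6] A. Cloninger and H. N. Mhaskar, "A low discrepancy sequence on graphs," arXiv:2010.04227, 2020.

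[7] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.

[8] K. G. Larsen, "Constructive discrepancy minimization with hereditary L2 guarantees," arXiv:1711.02860, 2017.

[9] H. Jiang and V. Reis, "A tighter relation between hereditary discrepancy and determinant lower bound," in *Proc. SOSA*, 2022.

[10] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

[11] J.-C. Deville and Y. Tillé, "Unequal probability sampling without replacement through a splitting method," *Biometrika*, vol. 85, 1998.

[12] D. Kunisky, "The discrepancy of unsatisfiable matrices and a lower bound for the Komlós conjecture constant," *SIAM J. Discrete Math.*, vol. 37, 2023.

[13] L. Li and A. Nikolov, "On the gap between hereditary discrepancy and the determinant lower bound," arXiv:2303.08167, 2023.

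[14] S. Chaiken, "A combinatorial proof of the all minors matrix tree theorem," *SIAM J. Algebraic Discrete Methods*, vol. 3, 1982.

[15] D. J. Klein and M. Randić, "Resistance distance," *J. Math. Chem.*, vol. 12, 1993.

[16] J. J. Karaganis, "On the cube of a graph," *Canad. Math. Bull.*, vol. 11, 1968.

[17] P. Berman and M. Karpinski, "On some tighter inapproximability results," in *Proc. ICALP*, 1999.

## Appendix A: Proof of Theorem 2

There is a rational $\delta\in(0,1/2)$ such that finding a cut of at least $1-2\delta$ times the maximum size in a 3-regular graph is NP-hard [17]. Given such a graph, let $H$ consist of two disjoint copies of it. Let $N$ be the number of vertices of $H$, and let $C^*\ge3N/4$ be the size of a maximum cut of $H$.

Using opposite signs on the two copies shows that $H$ has a maximum cut $\sigma^*\in\{-1,1\}^N$ with $\mathbf 1^\top\sigma^*=0$. Any cut of $H$ of size at least $(1-2\delta)C^*$ solves the NP-hard problem on one of the copies. Note that $\operatorname{cut}(\sigma)=\frac14\sigma^\top L_H\sigma$ and $0\preceq L_H\preceq6I$.

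We use the network of Example 2 with $w:=\delta\lambda_0/600$ and the following parameters.

- For part 1, take $\ell=\lceil\varepsilon^{-1/2}\rceil$, $\lambda_0=1$, and $\theta$ as in Example 2.
- For part 2, take $\ell=1$, $\lambda_0=1/\varepsilon$, and $\theta=\frac12\mathbf 1$. This system has margin $1/4$, and $\lambda_1=1+1/\varepsilon$.

In both cases, $1\le\lambda_0\le\lambda_1\le4\lambda_0$.

We first show that $\Psi$ is nearly affine on $[0,6w]$. Changing the order of integration in the definition of $g$ gives
$$
g(\lambda)=\int_0^2e^{-\lambda t}\omega(t)\,dt,\qquad\omega(t):=\int_0^t\big(1-\max\{\tau,t-\tau\}\big)_+\,d\tau .
$$
We have $0\le\omega(t)\le t$ for all $t\geq 0$, and $\omega(t)=t-\frac34t^2\ge t/4$ for $t\le1$. For $\lambda\ge1$, it follows that
$$
-g'(\lambda)\ge\frac1{4e}\int_0^{1/\lambda}t^2dt\ge\frac1{33\lambda^3},\qquad 0\le g''(\lambda)\le\frac6{\lambda^4}\le\frac{200}\lambda|g'(\lambda)| .
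$$
Let $\gamma:=-\Psi'(0)$. By (8), $\gamma\ge1/(33\ell(4\lambda_0)^3)$. Because $g''$ is decreasing, $0\le\Psi''(\tau)\le200\gamma/\lambda_0$ for all $\tau\ge0$. Taylor's theorem now gives
$$
\Psi(0)-\gamma\tau\le\Psi(\tau)\le\Psi(0)-(1-\delta)\gamma\tau\qquad\text{for }0\le\tau\le6w. \tag{16}
$$

Let $\alpha$ be any binary vector, and set $\sigma_v:=2\alpha_{(v,\ell)}-1$. In part 1, we may switch OFF all units in $F$ without decreasing $J$, by Lemma 1. In part 2, the hub is the only room that is not a tip. Setting the hub entry of $\alpha-\theta$ to zero changes $(\alpha-\theta)^\top Q(\alpha-\theta)$ by $O(\sqrt N)$, since $\|Q\|\le1/3$.

In either case, compare $\alpha$ with the decision that has tip signs $\sigma^*$ and vanishes on $F$. Part 2 of Lemma 1 and (16) give
$$
m\big(J(\alpha^{\rm OPT})-J(\alpha)\big)\ge\gamma w\big((1-\delta)C^*-\operatorname{cut}(\sigma)\big)-O(\sqrt N).
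$$
Suppose that $\operatorname{cut}(\sigma)<(1-2\delta)C^*$. Since $C^*\ge3N/4$ and $m\le2\ell N$, for all sufficiently large $N$ we obtain
$$
J(\alpha^{\rm OPT})-J(\alpha)\ge\frac{\delta\gamma w}{3\ell}\ge\frac{\delta^2}{4\cdot10^6\,\ell^2\lambda_0^2}.
$$
The right-hand side is at least $\delta^2\varepsilon/(9\cdot10^6)$ in part 1 and equals $\delta^2\varepsilon^2/(4\cdot10^6)$ in part 2.

All the data are rational except $\theta$ in part 1. For fixed $\varepsilon$, we have $\|L\|=O(m)$ and, by (4), $\|Q^{-1}\|=O(m^2)$. The power series of $g$ therefore allows us to compute, in polynomial time, a rational vector within $2^{-m}$ of $\theta$. Substituting it for $\theta$ changes all payoffs by $o(1)$, uniformly over $\{0,1\}^m$.

Thus, with $c_0:=10^{-7}\delta^2$, an algorithm with either guarantee would return a cut of size at least $(1-2\delta)C^*$ for all large $N$. This implies $\mathrm P=\mathrm{NP}$. ∎

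## Appendix B: Proof of Proposition 2

Set $M:=I+L$, and fix $z$ and $d$. Let $\xi$ and $\zeta$ be the first and second derivatives of $x^{z+\tau d}$ with respect to $\tau$ at zero. They vanish at $t=0$ and satisfy
$$
\dot\xi_i=-[L\xi]_i+h_i'(x_i)\xi_i-d_i,\qquad
\dot\zeta_i=-[L\zeta]_i+h_i'(x_i)\zeta_i+h_i''(x_i)\xi_i^2 .
$$
For $t\le1$ and $\lambda\ge0$, we have $\int_0^te^{-\lambda\tau}d\tau\le2/(1+\lambda)$. Moreover, $e^{-tL}$ is a contraction in both the Euclidean norm and the $l_1$-norm. Variation of constants and Grönwall's inequality give
$$
\sup_t\|\xi(t)\|\le2e^\kappa\|M^{-1}d\|,\qquad\sup_t\|\zeta(t)\|_1\le(e^\kappa-1)\sup_t\|\xi(t)\|^2 .
$$
Consequently,
$$
|d^\top\nabla^2J(z)\,d|=\frac1m\Big|\int_0^1\sum_{i=1}^m\big(r_i''(x_i)\xi_i^2+r_i'(x_i)\zeta_i\big)dt\Big|\le\frac{4\kappa e^{3\kappa}}m\|M^{-1}d\|^2 .
$$
The payoff divided by $\frac43\kappa e^{3\kappa}$ therefore satisfies (12). The bounds on $J(p)-J(\alpha)$ in Section IV use no other property of the payoff, and they do not use the optimality of $p$. Applying them to the scaled payoff completes the proof. ∎
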